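\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\Oo}{\Omega_{\rm obs}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\PTt}{\mathcal P_{\tilde T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\LARGE\bf Sharp Stability Constants for Matrix Completion\\ with Noisy Entries and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how strongly noise must be amplified when an $n\times n$ matrix of rank $r$ and incoherence $\mu$ is recovered from a proportion $p$ of its entries, of which a random proportion $\tau$ are outliers. For noise of Frobenius norm $\delta$, Wong and Lee bounded the errors in the low rank matrix and in the outliers by multiples of $\sqrt{n/p}\,\delta$ and $n\delta$. A new criterion is introduced whose two errors are at most
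\[
\frac{(1+o(1))\,\delta}{\sqrt{p(1-2\tau)}}\qquad\text{and}\qquad\frac{(1+o(1))\,\delta}{\sqrt{1-2\tau}}.
\]
This holds for every fixed $\tau\in(0,1/2)$, with arbitrary noise and outlier values, once $np/(\mu r\log^2n)\to\infty$. No estimator can improve either constant. A semidefinite relaxation attains both constants in polynomial time when $np/\{\mu r(\mu r+\log n)\}\to\infty$, and also at larger ranks when a sufficiently accurate pilot estimate is available.

\vspace*{0.4cm}
\noindent{\it Keywords: breakdown point, Lipschitz extension, robust methods, stable recovery, sum of squares}

\noindent{\it Running title: Sharp Constants for Robust Matrix Completion}
\end{abstract}

\section{Introduction}
Matrix completion seeks to reconstruct a low rank matrix from a small sample of its entries. In applications such as recommender systems and imaging, the sampled entries carry measurement noise, and some of them are grossly wrong. The noiseless problem is well understood. An incoherent $n\times n$ matrix of rank $r$ can be completed exactly by nuclear norm minimization \citep{CR09}. The required number of entries is of order $\mu rn\log n$; see \citet{CT10} for necessity, and \citet{Hariri26} and \citet{Yan26} for sufficiency. Exact recovery also survives a constant proportion of randomly located outliers \citep{CLMW11,Li13,CJSC13}.

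Less is known when the noise is restricted only by a bound $\delta$ on its Frobenius norm. Without outliers, \citet{CP10} obtain an error of order $\sqrt{n/p}\,\delta$, where $p$ is the proportion of observed entries, whereas their oracle benchmark is of order $\delta/\sqrt p$. \citet{KS21} trace dimension factors of this kind to the geometry of the nuclear norm. \citet{KLLST23}, also without outliers, use a different algorithm to get an amplification factor $r^{1.5+o(1)}$, relative to the norm of a full noise matrix fixed before sampling. With outliers but no missing entries, the bounds of \citet{Zhou10} and \citet{ZYW21} grow polynomially with $n$.

\citet{WL17} allow missing entries, arbitrary noise and a constant proportion of outliers at the same time. Their main theorem concerns a nuclear norm estimator associated with the Huber loss. When the outlier probability $\tau$ is below a small constant and $r$ is at most a small multiple of $n/(\mu\log^2n)$, it gives
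\begin{equation}\label{eq:WL}
\|\hat L-L_0\|_F\le\Big\{2+8\sqrt n\Big(1+\sqrt{8/p}\Big)\Big\}\delta
\end{equation}
for the low rank matrix, and $\sqrt{np}$ times this bound for the outlier matrix. To our knowledge these remain the best published bounds for this model. \citet{CFMY21} point out that the proof of \eqref{eq:WL} needs $p$ of constant order and outliers with random signs. They obtain near optimal rates for independent sub-Gaussian noise, random signs and well conditioned matrices of small rank. Random noise is also treated by \citet{KLT17}, whose bound does not vanish with the noise level.

The main contribution of this paper is to replace both bounds of Wong and Lee by the best possible ones, including the leading constants. The optimal amplification factors are $\{p(1-2\tau)\}^{-1/2}$ and $(1-2\tau)^{-1/2}$. They are attained for every $\tau<1/2$, for $p$ down to the order $\mu r\log^2n/n$, and with no condition on the singular values or on the values of the outliers. The joint incoherence condition used by Wong and Lee is not needed. The estimator is different from theirs. It rests on showing that, among all plausible decompositions of the data, both components are Lipschitz functions of the residual, with sharp Lipschitz constants.

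Section~\ref{sec:crit} states the model and the new criterion. Section~\ref{sec:alg} gives two polynomial time relaxations. Upper and lower bounds are presented in Section~\ref{sec:thm}, and Section~\ref{sec:con} discusses what remains open. All proofs are in the appendix.

\section{Matrix Completion with Arbitrary Noise and Outliers}\label{sec:crit}
Let $n\ge2$, and let $L_0=U\Sigma V^\intercal$ be the compact singular value decomposition of a fixed $n\times n$ matrix of rank $r\ge1$. We assume the standard incoherence condition
\begin{equation}\label{eq:inc}
\max_i\|U^\intercal e_i\|^2\le\nu,\qquad\max_i\|V^\intercal e_i\|^2\le\nu,\qquad\nu=\mu r/n.
\end{equation}
The sampling model is that of \citet{WL17}. The observed set $\Oo$ is uniform among the sets of $pn^2$ entries. Each observed entry belongs to the outlier set $\Omega$ independently with probability $\tau<1/2$. Let $A$ and $B_0$ be the indicator matrices of $\Oo$ and $\Omega$, and let $\circ$ denote the entrywise product. The data are $A$ and
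\begin{equation}\label{eq:model}
A\circ X=A\circ L_0+S_0+E_0,\qquad S_0=B_0\circ S_0,\quad E_0=A\circ E_0,\quad\|E_0\|_F\le\delta.
\end{equation}
Any such pair $(S_0,E_0)$ is called \emph{admissible}. It may be chosen with full knowledge of $L_0$, $\Oo$ and $\Omega$. Since $S_0$ may vanish on part of $\Omega$, an upper bound on the outlier probability can be used as $\tau$.

We write $J$ for the matrix of ones, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The letter $C$ denotes numerical constants that may change from line to line. Fix a tolerance $0<\eps<(1-2\tau)/3$ and put
\[
\kappa=1-2\tau-3\eps\in(0,1).
\]
Let $\cL$ be the set of matrices $L$ such that $PL=L=LQ$ for some orthogonal projections $P,Q$ with all diagonal entries at most $\nu$. This set is closed and contains $0$ and $L_0$.

Consider a triple $z=(L,S,B)$ in which $L\in\cL$, $B$ is a $0$--$1$ matrix supported on $\Oo$, and $S=B\circ S$. Define its residual and its two centered masks by
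\[
E=E(z)=A\circ(X-L)-S,\qquad M_1=pJ-A,\qquad M_2=B-\tau pJ.
\]
We call $z$ an \emph{explanation} of the data if $\|E\|_F\le\delta$ and
\begin{equation}\label{eq:bal}
\langle M,H\circ H\rangle\le\eps p\|H\|_F^2\qquad\text{for }M\in\{M_1,M_2\}\text{ and all }H\in\cL-L.
\end{equation}
In words, the observed set captures its share of every difference $H$, and the proposed outlier set hides no more than its share.

Taking $H=-L$ in \eqref{eq:bal} gives $\kappa p\|L\|_F^2\le\|(A-B)\circ L\|_F^2=\|(A-B)\circ(X-E)\|_F^2$. Hence
\begin{equation}\label{eq:R}
\max\{\|L\|_F,\|S\|_F\}\le R:=1+\frac{2(\|A\circ X\|_F+\delta)}{\sqrt{\kappa p}},
\end{equation}
and the set of explanations is compact.

Our estimator is an average of explanations. For a probability distribution $\pi$ on them, write $\pi f$ for the expectation of $f$. For each of
\[
F(z)=\sqrt{\kappa p}\,L\qquad\text{and}\qquad F(z)=\sqrt\kappa\,S,
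\]
consider the criterion
\begin{equation}\label{eq:goal}
\underset{\pi}{\mbox{maximize}}\quad\Phi_F(\pi)\equiv\pi\|F\|_F^2-\|\pi F\|_F^2-\pi\|E\|_F^2.
\end{equation}
The objective is concave, and its maximum is attained by compactness. If $\hat\pi_1$ and $\hat\pi_2$ are maximizers for the two choices of $F$, the estimates are
\begin{equation}\label{eq:est}
\hat L=\hat\pi_1L,\qquad\hat S=\hat\pi_2S.
\end{equation}
If there is no explanation, both are set to zero.

\section{Polynomial Time Relaxations of (\ref{eq:goal})}\label{sec:alg}
The set of explanations is not convex, and we know no efficient way to optimize over distributions on it. We therefore use the moment relaxation of \citet{Lasserre01}. Boolean variables for the outliers are used in the same way in robust regression by \citet{KKM18}.

Suppose that $z$ is subject to polynomial equations $f(z)=0$ and symmetric matrix inequalities $G(z)\succeq0$, all of degree at most $3$. The trivial inequality $G=1$ is always included. Let $\Pi$ be the set of linear functionals $\pi$ on the polynomials in $z$ of degree at most $10$ such that
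\begin{equation}\label{eq:Pi}
\begin{aligned}
&\pi1=1,\quad|\pi m|\le R^{10}&&\text{for every monomial }m,\\
&\pi(fg)=0&&\text{whenever }\deg f+\deg g\le10,\\
&\pi(v^\intercal Gv)\ge0&&\text{for every vector }v\text{ of polynomials of degree at most }3.
\end{aligned}
\end{equation}
For both systems below, $\Pi$ is a compact convex set given by linear matrix inequalities of size $n^{O(1)}$. Maximizing $\Phi_F$ over $\Pi$ is then a semidefinite program. Finite precision is treated in Appendix~\ref{app:sdp}.

\subsection{A General Algorithm}\label{sec:gen}
The variables are $z=(L,S,B,P,Q)$, where $S$ and $B$ are supported on $\Oo$, and $P$ and $Q$ are symmetric. We impose
\begin{gather}
B\circ B=B,\qquad B\circ S=S,\label{eq:bool}\\
P^2=P,\quad Q^2=Q,\quad PL=L,\quad LQ=L,\quad P_{ii}\le\nu,\quad Q_{ii}\le\nu\quad(1\le i\le n).\label{eq:proj}
\end{gather}
Put $\beta=\eps p/(12\nu)$. In place of \eqref{eq:bal} we require, for $M\in\{M_1,M_2\}$ and for every row $M_{i\cdot}$ and column $M_{\cdot j}$,
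\begin{equation}\label{eq:spec}
\begin{pmatrix}\beta I&-M\\-M^\intercal&\beta I\end{pmatrix}\succeq0,\qquad
Q\diag(M_{i\cdot})Q\preceq\frac{\eps p}2I,\qquad
P\diag(M_{\cdot j})P\preceq\frac{\eps p}2I.
\end{equation}

\begin{algorithm}[h]
\caption{The General Relaxation}\label{alg:gen}
\begin{algorithmic}[1]
\State Form the set $\Pi$ of \eqref{eq:Pi} for the system \eqref{eq:bool}--\eqref{eq:spec}.
\State Maximize $\Phi_F$ over $\Pi$ with $F=\sqrt{\kappa p}\,L$, obtaining $\hat\pi_1$.
\State Maximize $\Phi_F$ over $\Pi$ with $F=\sqrt\kappa\,S$, obtaining $\hat\pi_2$.
\State Output $\hat L=\hat\pi_1L$ and $\hat S=\hat\pi_2S$.
\end{algorithmic}
\end{algorithm}

\subsection{Integration with an Existing Estimator}\label{sec:pilot}
The same scheme can refine a pilot estimate $\tilde L$ of rank at most $r$. Let $\tilde P$ and $\tilde Q$ project onto its column and row spaces, and put $\PTt H=H-(I-\tilde P)H(I-\tilde Q)$. Let $\cD_M$ be the operator $H\mapsto M\circ H$, and let $\mathcal I$ be the identity operator. The variables are now $z=(L,S,B)$. We keep \eqref{eq:bool} and replace \eqref{eq:proj}--\eqref{eq:spec} by
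\begin{equation}\label{eq:pilot}
\PTt L=L,\qquad\PTt\cD_M\PTt\preceq\eps p\,\mathcal I\quad\text{for }M\in\{M_1,M_2\}.
\end{equation}
The output of Algorithm~\ref{alg:gen} for this system is called the \emph{refinement} of $\tilde L$.

\section{Theoretical Properties}\label{sec:thm}
We begin with two deterministic facts, and then state the recovery guarantees and the matching lower bounds.

\subsection{Lipschitz dependence and centering}
A prime marks the quantities attached to a second point $z'$.

\begin{prop}[Lipschitz dependence]\label{prop:lip}
Any two explanations satisfy
\[
\kappa p\|L-L'\|_F^2\le\|E-E'\|_F^2\qquad\text{and}\qquad\kappa\|S-S'\|_F^2\le\|E-E'\|_F^2.
\]
\end{prop}

If the truth is an explanation, this already bounds the error of any other explanation, but only through $\|E-E'\|_F\le2\delta$. The averaging in \eqref{eq:est} removes the factor $2$. For a linear functional $\pi$, define $\pi\otimes\pi$ on monomials by $(\pi\otimes\pi)\{m(z)m'(z')\}=(\pi m)(\pi m')$.

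\begin{prop}[Centering]\label{prop:center}
Let $\Pi$ be a convex set of linear functionals with $\pi1=1$, containing evaluation at a point $z_1$. Suppose that
\begin{equation}\label{eq:pair}
(\pi\otimes\pi)\big(\|E-E'\|_F^2-\|F-F'\|_F^2\big)\ge0\qquad\text{for all }\pi\in\Pi.
\end{equation}
Then every maximizer $\hat\pi$ of $\Phi_F$ over $\Pi$ satisfies $\|\hat\pi F-F(z_1)\|_F\le\|E(z_1)\|_F$.
\end{prop}

Both proofs are in Appendix~\ref{app:props}. For probability distributions, Proposition~\ref{prop:center} is a form of the extension theorem of \citet{Kirszbraun34}: the Lipschitz map $E\mapsto F$ is extended to the point $E=0$. That theorem is used to build stable decoders by \citet{CDPW22}, and a related relaxation of the Chebyshev center appears in \citet{EBT08}. The form given here also applies to the functionals in \eqref{eq:Pi}.

\subsection{Stable Recovery}
Below, ``with high probability'' means with probability at least $1-n^{-10}$ over $\Oo$ and $\Omega$.

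\begin{thm}[Sharp Stable Recovery]\label{thm:main}
There is a numerical constant $C_0$ with the following property. Suppose that $L_0$ obeys \eqref{eq:inc}, that $0\le\tau<1/2$ and $0<\eps<(1-2\tau)/3$, and that
\begin{equation}\label{eq:sample}
np\ge C_0\,\eps^{-4}\mu r\log^2n.
\end{equation}
Then with high probability, simultaneously for all $\delta\ge0$ and all admissible $(S_0,E_0)$, the estimates \eqref{eq:est} satisfy
\begin{equation}\label{eq:main}
\|\hat L-L_0\|_F\le\frac{\|E_0\|_F}{\sqrt{p(1-2\tau-3\eps)}}\qquad\text{and}\qquad
\|\hat S-S_0\|_F\le\frac{\|E_0\|_F}{\sqrt{1-2\tau-3\eps}}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. For fixed $p$ and $\eps$, condition \eqref{eq:sample} has the same form as the rank condition of \citet{WL17}. The two bounds improve on theirs by factors of order $\sqrt n$ and $n$. They involve the actual size of the noise, so overestimating $\delta$ costs nothing. For fixed $\eps$, the sampling rate is within one logarithm of what is needed with neither noise nor outliers \citep{CT10}.

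\begin{thm}[Polynomial Time Recovery]\label{thm:sdp}
Let $L_0$, $\tau$ and $\eps$ be as in Theorem~\ref{thm:main}, without assuming \eqref{eq:sample}. For a numerical constant $C_0$, each of the following holds with high probability, simultaneously for all $\delta\ge0$ and all admissible $(S_0,E_0)$.
\begin{enumerate}
\item[(a)] If $np\ge C_0\eps^{-2}\mu r(\mu r+\log n)$, the output of Algorithm~\ref{alg:gen} satisfies \eqref{eq:main}.
\item[(b)] Suppose $np\ge C_0\eps^{-2}\mu r\log n$, and let $\sigma_r$ be the smallest nonzero singular value of $L_0$. For every $\tilde L$ of rank at most $r$ with $a:=\|\tilde L-L_0\|_F\le\eps p\sigma_r/8$, the refinement of $\tilde L$ satisfies \eqref{eq:main} with $\|E_0\|_F+2a^2/\sigma_r$ in place of $\|E_0\|_F$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sdp}. When $\eps$ is fixed and $\mu r\le\log n$, part (a) uses the optimal order $\mu rn\log n$ of entries.

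The term $(\mu r)^2$ in part (a) meets a computational barrier identified by \citet[Theorem~3]{Chen15}. Consider the adjacency matrix of a random bipartite graph of constant density $\tau$ with a planted $k\times k$ biclique. It is an instance of \eqref{eq:model} with $p=1$, $\delta=0$ and $\mu r=n/k$. Part (a) covers $k\ge C\sqrt n/\eps$. A polynomial time guarantee under \eqref{eq:inc} for $\mu r=n^{1/2+c}$, with $c>0$, would find planted bicliques of size $n^{1/2-c}$. This is widely conjectured to be impossible.

Part (b) has no quadratic term, and its pilot may be computed from the same data. For example, whenever \eqref{eq:WL} holds, the best rank $r$ approximation of the Wong--Lee estimate has $a\le66\sqrt{n/p}\,\delta$. If also $\sigma_r\ge Cn\delta/(\eps p)$, its refinement satisfies \eqref{eq:main} with numerators $(1+\eps)\delta$.

\subsection{Optimality of the constants}
\begin{thm}[Lower Bounds]\label{thm:lower}
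Let $0<\tau<1/2$, $0<\eta<1$, $\delta>0$ and $p\ge2\nu^2/\{\eta^2\tau(1-2\tau)\}$. Let $L_*$ be any matrix of rank $r$ that obeys \eqref{eq:inc} and whose nonzero singular values exceed $\delta/\sqrt{p(1-2\tau)}$. For every estimator there are a matrix $L_0$ with the same singular vectors as $L_*$, and a randomized choice of admissible $(S_0,E_0)$, such that with probability at least $1/3$,
\[
\|\hat L-L_0\|_F\ge\frac{(1-\eta)\delta}{\sqrt{p(1-2\tau)}}.
\]
The same statement holds for the inequality $\|\hat S-S_0\|_F\ge(1-\eta)\delta/\sqrt{1-2\tau}$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. Fix $\tau$ and let $np/(\mu r\log^2n)\to\infty$. Then $\eps$ and $\eta$ can both tend to zero, so Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a factor $1+o(1)$. The lower bounds allow the estimator to know $U$ and $V$. Stronger incoherence assumptions therefore cannot improve the constants.

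\section{Concluding remarks}\label{sec:con}
For matrix completion with arbitrary noise and randomly located outliers, the optimal noise amplification is $\{p(1-2\tau)\}^{-1/2}$ for the low rank matrix and $(1-2\tau)^{-1/2}$ for the outliers. For the low rank matrix, a proportion $\tau$ of outliers thus costs as much as deleting a proportion $2\tau$ of the observations.

There are two limitations. First, the semidefinite programs have polynomial but very large size. They show what efficient methods can achieve, but they are not practical substitutes for the Huber estimator, about which we claim nothing new. Second, Theorem~\ref{thm:main} covers nearly linear rank, while for $\mu r\gg\sqrt{np}$ our efficient guarantee needs an accurate pilot. Whether joint incoherence permits the sharp constants in polynomial time at these ranks, for every noise level, remains open.

\appendix
\section{Technical Details}
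In proving Theorems~\ref{thm:main} and~\ref{thm:sdp} we work in the Bernoulli model, where entries are observed independently with probability $p$. There $A$ has independent Bernoulli$(p)$ entries and $B_0$ has independent Bernoulli$(\tau p)$ entries. The integer $pn^2$ is a mode of $|\Oo|$, so it has probability at least $1/(n^2+1)$. Conditioning on it gives the model of Section~\ref{sec:crit}. It therefore suffices to bound failure probabilities by $2n^{-14}$ in the Bernoulli model. Note also that $\nu\ge1/n$, and that each sampling condition in these theorems forces $\nu\le1$.

Besides the scalar inequalities of Hoeffding and Bernstein, we use three published results.
\begin{enumerate}
\item[(T1)] \emph{Dual Sudakov inequality} \citep{PT86}. Let $g$ be a standard Gaussian vector in a Euclidean space, and let $\|\cdot\|_\diamond$ be any norm on it. The Euclidean unit ball is covered by at most $\exp\{Cu^{-2}(\mathbb E\|g\|_\diamond)^2\}$ balls of $\|\cdot\|_\diamond$-radius $u$.
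\item[(T2)] \emph{Matrix Bernstein inequality} \citep[Theorem~1.4]{Tropp12}. For independent centered symmetric $d\times d$ matrices with $\|X_k\|\le b$ and $\|\sum_k\mathbb EX_k^2\|\le v$, we have $\mathbb P(\|\sum_kX_k\|\ge t)\le2d\exp\{-t^2/(2v+2bt/3)\}$.
\item[(T3)] \citep[Corollary~3.12 and Remark~3.13, applied to the symmetric dilation]{BvH16}. If an $n\times n$ matrix $M$ has independent centered entries, bounded by $1$ and of variance at most $p$, then $\mathbb P(\|M\|\ge C\sqrt{np}+t)\le2n\exp(-t^2/C)$.
\end{enumerate}

\subsection{Proofs of Propositions~\ref{prop:lip} and~\ref{prop:center}}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Put $H=L'-L$ and $Z=S'-S$, so that $E-E'=A\circ H+Z$. Let $K=(A-B)\circ(A-B')$ indicate the entries that both explanations regard as inliers. By \eqref{eq:bool}, $K\circ K=K$ and $K\circ Z=0$. If real numbers satisfy $k^2=k$ and $kw=0$, then
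\begin{align*}
(h+w)^2&=\{(1-k)h+w\}^2+kh^2,\\
(1-\kappa)\{(h+w)^2-\kappa w^2\}&=\{(1-k)h+(1-\kappa)w\}^2+(k-\kappa)h^2.
\end{align*}
Define the slack $\Delta(M)=\eps p\|H\|_F^2-\langle M,H\circ H\rangle$, and put
\[
\Xi=\|B\circ B'\circ H\|_F^2+\Delta(M_2)+\Delta(M_2').
\]
Since $K=(1-2\tau)pJ-M_1-M_2-M_2'+B\circ B'$ and $A=pJ-M_1$,
\[
\langle K,H\circ H\rangle=\kappa p\|H\|_F^2+\Delta(M_1)+\Xi,\qquad
\langle A,H\circ H\rangle=(1-\eps)p\|H\|_F^2+\Delta(M_1).
\]
Sum the two scalar identities over $\Oo$, with $(h,w,k)=(H_{ij},Z_{ij},K_{ij})$. This gives
\begin{align}
\|E-E'\|_F^2-\kappa p\|H\|_F^2&=\|(A-K)\circ H+Z\|_F^2+\Delta(M_1)+\Xi,\label{eq:id1}\\
(1-\kappa)\big(\|E-E'\|_F^2-\kappa\|Z\|_F^2\big)&=\|(A-K)\circ H+(1-\kappa)Z\|_F^2\nonumber\\
&\qquad+\kappa\eps p\|H\|_F^2+(1-\kappa)\Delta(M_1)+\Xi.\label{eq:id2}
\end{align}
Condition \eqref{eq:bal} for $z$ gives $\Delta(M_1)\ge0$ and $\Delta(M_2)\ge0$. The same condition for $z'$, applied to $-H$, gives $\Delta(M_2')\ge0$. Both right sides are therefore nonnegative.
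\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:center}]
Write $\Var_\pi F=\pi\|F\|_F^2-\|\pi F\|_F^2$. Expanding the square shows that $2\Var_\pi F=(\pi\otimes\pi)\|F-F'\|_F^2$, and likewise for $E$. By \eqref{eq:pair},
\begin{equation}\label{eq:neg}
\Phi_F(\pi)=\Var_\pi F-\Var_\pi E-\|\pi E\|_F^2\le0\qquad(\pi\in\Pi).
\end{equation}
For $0<t<1$, let $\pi_tf=(1-t)\hat\pi f+tf(z_1)$. Then $\pi_t\in\Pi$, and direct expansion gives
\begin{equation}\label{eq:mix}
\Phi_F(\pi_t)=(1-t)\Phi_F(\hat\pi)+t(1-t)\|\hat\pi F-F(z_1)\|_F^2-t\|E(z_1)\|_F^2.
\end{equation}
As $\Phi_F(\pi_t)\le\Phi_F(\hat\pi)$, we get $(1-t)\|\hat\pi F-F(z_1)\|_F^2\le\|E(z_1)\|_F^2+\Phi_F(\hat\pi)$. Apply \eqref{eq:neg} and let $t\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We must show that the truth satisfies \eqref{eq:bal}. This takes three lemmas. The first decomposes a difference of incoherent matrices without reference to their singular values.

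\begin{lem}\label{lem:dec}
Let $L,L'\in\cL$ have projections $P,Q$ and $P',Q'$. Put
\[
H=L'-L,\qquad Y=H(I-Q),\qquad W=(I-P)H,\qquad N=(I-P)H(I-Q).
\]
Then $Y=P'Y$, $N=W(Q'-Q)=(P'-P)Y$, and $\|H\|_\infty\le\sqrt{2\nu}\,\|H\|_F$.
\end{lem}
\begin{proof}
We have $Y=L'(I-Q)$ and $W=(I-P)L'$, so $P'Y=Y$ and $WQ'=W$. Substitute these into $N=W(I-Q)=(I-P)Y$. Next, $H=(HQ)Q+P'Y$, and the rows and columns of $Q$ and $P'$ have norm at most $\sqrt\nu$. Thus $\|H\|_\infty\le\sqrt\nu(\|HQ\|_F+\|Y\|_F)\le\sqrt{2\nu}\|H\|_F$.
\end{proof}

Let $\cH=\{H/\|H\|_F:0\ne H\in\cL-L_0\}$. We bound the covering numbers of $\cH$ by encoding inner products through random signs, a device of \citet{GW95} and \citet{Charikar02}. Because $N$ has two factorizations, each row and column needs a code of length proportional only to its own share of $\|H\|_F^2$. This is what makes the bound linear in $\nu$.

\begin{lem}\label{lem:cover}
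For $u\ge n^{-3}$, the set $\cH$ is covered by at most $\exp\{C(1+\nu u^{-2})\log n\}$ balls of $\|\cdot\|_\infty$-radius $u$.
\end{lem}
\begin{proof}
Take $P=UU^\intercal$ and $Q=VV^\intercal$. The map $\PT H=H-(I-P)H(I-Q)$ is the orthogonal projection onto a fixed subspace $T$, and
\begin{equation}\label{eq:lev}
\|\PT(e_ie_j^\intercal)\|_F^2\le P_{ii}+Q_{jj}\le2\nu.
\end{equation}
A standard Gaussian element $g$ of $T$ therefore has $\mathbb E\|g\|_\infty\le C\sqrt{\nu\log n}$. By (T1), the matrices $\PT H$, $H\in\cH$, are covered by $\exp(C\nu u^{-2}\log n)$ balls of radius $u/2$. It remains to describe $N=H-\PT H$ to entrywise accuracy $u/2$ with $C(1+\nu u^{-2})\log n$ bits.

The identities of Lemma~\ref{lem:dec} are preserved when $H$ is rescaled. Let $a_i$ and $x_i$ be the rows of $W$ and $P'-P$. Let $b_j$ and $y_j$ be the columns of $Y$ and $Q'-Q$. Then
\[
N_{ij}=\langle a_i,y_j\rangle=\langle x_i,b_j\rangle,\qquad\|x_i\|,\|y_j\|\le2\sqrt\nu,\qquad\sum_i\|a_i\|^2\le1,\quad\sum_j\|b_j\|^2\le1.
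\]
Call row $i$ \emph{active} if $\|a_i\|>u/(4\sqrt\nu)$, and column $j$ active if $\|b_j\|>u/(4\sqrt\nu)$. Unless both are active, $|N_{ij}|\le u/2$, and we approximate $N_{ij}$ by zero. For active indices put
\[
d_i=\lceil c\,\nu u^{-2}\|a_i\|^2\log n\rceil,\qquad d_j'=\lceil c\,\nu u^{-2}\|b_j\|^2\log n\rceil,\qquad c=128\pi^2,
\]
where in this proof $\pi$ is the usual constant. The numbers being rounded exceed $(c/16)\log n\ge1$. Hence $\sum d_i+\sum d_j'\le4c\,\nu u^{-2}\log n$.

Draw independent standard Gaussian vectors $g_1,g_2,\dots$ in $\mathbb R^n$. For each active row, record
\begin{itemize}
\item the index $i$ and the integer $d_i$;
\item the norms of $a_i$ and $x_i$, rounded down to multiples of $u/12$;
\item the signs of $\langle g_k,a_i\rangle$ and $\langle g_k,x_i\rangle$ for $k\le d_i$.
\end{itemize}
Make the same record for each active column, using $d_j'$, $b_j$ and $y_j$. As $u\ge n^{-3}$, the first two items take $O(\log n)=O(d_i)$ bits. The whole record therefore takes at most $C(1+\nu u^{-2})\log n$ bits.

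Consider an active pair with $d_i\le d_j'$. The record determines the fraction $f_{ij}$ of indices $k\le d_i$ for which $\langle g_k,a_i\rangle$ and $\langle g_k,y_j\rangle$ have different signs. We approximate $N_{ij}$ by $\cos(\pi f_{ij})$ times the rounded norms of $a_i$ and $y_j$. This is exact if $y_j=0$. Otherwise each sign differs, independently, with probability $\alpha/\pi$, where $\alpha$ is the angle between $a_i$ and $y_j$. Hoeffding's inequality gives $|f_{ij}-\alpha/\pi|\le\sqrt{2\log n/d_i}$ except with probability $2n^{-4}$. When this holds,
\[
\big|\|a_i\|\|y_j\|\cos(\pi f_{ij})-N_{ij}\big|\le2\pi\sqrt\nu\,\|a_i\|\sqrt{2\log n/d_i}\le u/4.
\]
Rounding adds at most $u/4$, because $\|a_i\|\le1$ and $\|y_j\|\le2$. If $d_i>d_j'$, use instead $x_i$, $b_j$ and the first $d_j'$ signs.

The total failure probability is at most $2n^{-2}<1$. So some choice of the $g_k$ gives a record that approximates every entry of $N$ within $u/2$. The approximation is computed from the record alone, without the $g_k$. Counting records proves the lemma.
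\end{proof}

The next lemma turns these covering numbers into a uniform sampling estimate. The passage from entrywise covers to restricted isometry follows \citet{RV08}, and the use of level sets is in the spirit of \citet{HR17}.

\begin{lem}\label{lem:rip}
Let $\Lambda$ have independent Bernoulli$(q)$ entries, with $0\le q\le p$. Under \eqref{eq:sample}, with probability at least $1-n^{-14}$,
\[
\big|\|\Lambda\circ H\|_F^2-q\big|\le\eps p\qquad\text{for all }H\in\cH.
\]
\end{lem}
\begin{proof}
Put $\theta=\eps/20$ and $\rho=1-3\theta$. Since $p\le1$ and $\mu r\ge1$, condition \eqref{eq:sample} implies $\theta\ge1/n$ and $p\ge1/n$. Write $D_H(t)=\{(i,j):|H_{ij}|>t\}$ and $\Lambda(D)=\sum_{(i,j)\in D}\Lambda_{ij}$.

Let $t_k=n^{-2}(1+\theta)^k$. There are at most $Cn\log n$ indices $k\ge0$ with $t_k\le2\sqrt\nu$. For each of them, $n^{-3}\le\theta t_k\le\sqrt\nu$. Lemma~\ref{lem:cover} thus provides a deterministic set $\mathcal N_k$ that approximates $\cH$ entrywise within $\theta t_k$, with $\log|\mathcal N_k|\le C\nu(\theta t_k)^{-2}\log n$.

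For a fixed set $D$, Bernstein's inequality gives, except with probability $2e^{-x}$,
\[
\big|\Lambda(D)-q|D|\big|\le\sqrt{2q|D|x}+2x/3\le\theta q|D|+x/\theta.
\]
Take $x$ to be a large multiple of $\nu(\theta t_k)^{-2}\log n$, a quantity that is at least $\log n$. By a union bound, with probability at least $1-n^{-14}$,
\begin{equation}\label{eq:sets}
\big|\Lambda(D)-q|D|\big|\le\theta q|D|+\frac{C\nu\log n}{\theta^3t_k^2}
\qquad\text{for all such }k\text{ and all }D=D_{\bar H}(t_k),\ \bar H\in\mathcal N_k.
\end{equation}

Assume \eqref{eq:sets}, and let $H\in\cH$ and $t_1\le t\le2\sqrt\nu$. Choose $k$ with $t_{k+1}\le t<t_{k+2}$, and $\bar H\in\mathcal N_k$ with $\|H-\bar H\|_\infty\le\theta t_k$. Since $(1-\theta)(1+\theta)^{-2}\ge\rho$,
\[
D_H(t)\subseteq D_{\bar H}(t_k)\subseteq D_H(\rho t).
\]
Hence, with $\omega(t)=C\nu\theta^{-3}t^{-2}\log n$,
\[
\Lambda(D_H(t))\le(1+\theta)q|D_H(\rho t)|+\omega(t),\qquad
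\Lambda(D_H(\rho t))\ge(1-\theta)q|D_H(t)|-\omega(t).
\]
We integrate these inequalities against $2t\,dt$, using
\[
\int_0^\infty2t\,\Lambda(D_H(t))\,dt=\|\Lambda\circ H\|_F^2,\qquad\int_0^\infty2t\,|D_H(t)|\,dt=1.
\]
For $t>2\sqrt\nu$, both $D_H(t)$ and $D_H(\rho t)$ are empty by Lemma~\ref{lem:dec}. The range $t<t_1$ contributes at most $n^2t_1^2\le4n^{-2}\le4\theta p$ to either integral. Also, for large $C_0$,
\[
\int_{t_1}^{2\sqrt\nu}2t\,\omega(t)\,dt\le C\nu\theta^{-3}\log^2n\le\theta p.
\]
It follows that
\[
\rho^2(1-\theta)q-5\theta p\le\|\Lambda\circ H\|_F^2\le\rho^{-2}(1+\theta)q+5\theta p.
\]
For $\theta\le1/20$ we have $\rho^2(1-\theta)\ge1-7\theta$ and $\rho^{-2}(1+\theta)\le1+10\theta$. The deviation from $q$ is thus at most $15\theta p\le\eps p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:rip} to $A$ with $q=p$, and to $B_0$ with $q=\tau p$. Outside an event of probability $2n^{-14}$, condition \eqref{eq:bal} holds for $L=L_0$ and $B=B_0$. This event does not involve $\delta$, $S_0$ or $E_0$. For every admissible pair, $z_0=(L_0,S_0,B_0)$ is then an explanation with residual $E_0$. By Proposition~\ref{prop:lip}, every distribution on explanations satisfies \eqref{eq:pair} for both choices of $F$. Proposition~\ref{prop:center} with $z_1=z_0$ gives \eqref{eq:main}.
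\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}
Fix either of the two systems, and take two copies $z,z'$ of its variables. Write $g_1\equiv g_2$ if $g_1-g_2$ is a sum of products $fg$ with $\deg f+\deg g\le10$, where $f=0$ is an equation for either copy. Let $\cC$ be the cone of polynomials congruent to a sum of terms $v^\intercal Gv$. Here $G\succeq0$ is an inequality for either copy, and $v$ is a vector of polynomials in $(z,z')$ of degree at most $3$. Write $g_1\le_\cC g_2$ if $g_2-g_1\in\cC$.

\begin{lem}\label{lem:tensor}
If $\pi\in\Pi$ and $g\in\cC$, then $(\pi\otimes\pi)g\ge0$.
\end{lem}
\begin{proof}
By symmetry it suffices to consider constraints on $z$. A product $f(z)m(z)m'(z')$ is sent to $\pi(fm)\,\pi m'=0$. For a term $v^\intercal G(z)v$, expand $v=\sum_\alpha m_\alpha(z')v_\alpha(z)$ over monomials $m_\alpha$ of degree at most $3$. Then
\[
(\pi\otimes\pi)(v^\intercal Gv)=\sum_{\alpha,\gamma}\pi(m_\alpha m_\gamma)\,\pi(v_\alpha^\intercal Gv_\gamma).
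\]
By \eqref{eq:Pi}, this is the inner product of two positive semidefinite matrices.
\end{proof}

\begin{lem}\label{lem:sos}
For both systems and both choices of $F$, condition \eqref{eq:pair} holds.
\end{lem}
\begin{proof}
The derivation of \eqref{eq:id1} and \eqref{eq:id2} used only \eqref{eq:bool}, in degree at most $6$. So these identities hold as congruences, and their squared terms are squares of polynomials of degree at most $3$. By Lemma~\ref{lem:tensor} and symmetry between the copies, it suffices to show that $\Delta(M)\in\cC$ for $M\in\{M_1,M_2\}$, where $H=L'-L$.

For the system of Section~\ref{sec:pilot} we have $\PTt H\equiv H$. Hence $\Delta(M)\equiv\langle H,(\eps p\,\mathcal I-\PTt\cD_M\PTt)H\rangle\in\cC$.

For the system of Section~\ref{sec:gen}, define $Y,W,N$ as in Lemma~\ref{lem:dec}, and put $H_1=HQ$ and $H_2=PY$. The entries of $H_1,Y,W$ have degree $2$, and those of $H_2,N$ have degree $3$. The identities of Lemma~\ref{lem:dec} are congruences of degree $3$. Since $H=H_1+Y$ and $Y=H_2+N$,
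\begin{align}
H\circ H&=H_1\circ H_1+H_2\circ H_2+2Y\circ H_1+(Y+H_2)\circ N\nonumber\\
&\equiv H_1\circ H_1+H_2\circ H_2+2(P'Y)\circ(HQ)+\{(P'+P)Y\}\circ\{W(Q'-Q)\}.\label{eq:split}
\end{align}
The equations $P^2=P$ and $Q^2=Q$ also give
\begin{equation}\label{eq:pyth}
\|H\|_F^2\equiv\|H_1\|_F^2+\|Y\|_F^2\equiv\|PH\|_F^2+\|W\|_F^2\equiv\|H_1\|_F^2+\|H_2\|_F^2+\|N\|_F^2.
\end{equation}
Apply the second constraint in \eqref{eq:spec} to the rows of $H_1$, and the third to the columns of $H_2$. The substitutions $H_1Q\equiv H_1$ and $PH_2\equiv H_2$ take place in degree at most $9$. With \eqref{eq:pyth} they yield
\begin{equation}\label{eq:diag}
\langle M,H_1\circ H_1+H_2\circ H_2\rangle\le_\cC\frac{\eps p}2\big(\|H_1\|_F^2+\|H_2\|_F^2\big)\le_\cC\frac{\eps p}2\|H\|_F^2.
\end{equation}

The rest of \eqref{eq:split} is a sum of six terms $(\bar PY)\circ(\bar W\bar Q)$, with $\bar P\in\{P,P'\}$, $\bar Q\in\{Q,Q'\}$ and $\bar W\in\{H,W,-W\}$. We bound them by a spectral gap argument of the kind used by \citet{BJ14}. For $1\le k,l\le n$, define vectors of degree at most $3$ by $x^{kl}_i=\bar P_{ik}\bar W_{il}$ and $y^{kl}_j=Y_{kj}\bar Q_{lj}$. Then
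\begin{align*}
\langle M,(\bar PY)\circ(\bar W\bar Q)\rangle
&=\sum_{k,l}(x^{kl})^\intercal My^{kl}
\le_\cC\frac\beta2\sum_{k,l}\big(\|x^{kl}\|^2+\|y^{kl}\|^2\big)\\
&\equiv\frac\beta2\Big(\sum_{i,l}\bar P_{ii}\bar W_{il}^2+\sum_{k,j}\bar Q_{jj}Y_{kj}^2\Big)\\
&\le_\cC\frac{\beta\nu}2\big(\|\bar W\|_F^2+\|Y\|_F^2\big)\le_\cC\beta\nu\|H\|_F^2.
\end{align*}
The steps use, in order, the first constraint in \eqref{eq:spec}, idempotence, the diagonal bounds in \eqref{eq:proj}, and \eqref{eq:pyth}. As $6\beta\nu=\eps p/2$, adding these six bounds to \eqref{eq:diag} shows that $\Delta(M)\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Put $P=UU^\intercal$ and $Q=VV^\intercal$, and let $M$ be $pJ-A$ or $B_0-\tau pJ$. The entries of $M$ are independent, centered, bounded by $1$ and of variance at most $p$.

(a) By (T3) and the sampling condition, $\|M\|\le C\sqrt{np}\le\beta$ except with probability $n^{-15}$. Next,
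\[
Q\diag(M_{i\cdot})Q=\sum_jM_{ij}(Qe_j)(Qe_j)^\intercal.
\]
Here (T2) applies with $b=\nu$ and $v=p\nu$. So the norm of this matrix exceeds $\eps p/2$ with probability at most $2n\exp\{-\eps^2p/(10\nu)\}$. The columns are treated in the same way. For large $C_0$, both masks satisfy \eqref{eq:spec} except with probability $2n^{-14}$.

On this event $z_0=(L_0,S_0,B_0,P,Q)$ satisfies \eqref{eq:bool}--\eqref{eq:spec}. Since $L_0=L_0Q$, the row constraints give $\langle M,L_0\circ L_0\rangle\le\eps p\|L_0\|_F^2$. This is all that the derivation of \eqref{eq:R} used, so every coordinate of $z_0$ is bounded by $R$. Thus evaluation at $z_0$ belongs to $\Pi$. Lemma~\ref{lem:sos} and Proposition~\ref{prop:center} give \eqref{eq:main}.

(b) With $\phi_{ij}=\PT(e_ie_j^\intercal)$, we have $\PT\cD_M\PT=\sum_{i,j}M_{ij}\,\phi_{ij}\otimes\phi_{ij}$. By \eqref{eq:lev}, (T2) applies with $d=n^2$, $b=2\nu$ and $v=2p\nu$. Hence both masks satisfy $\|\PT\cD_M\PT\|\le\eps p/2$, except with probability $2n^{-14}$. The rest of the argument is deterministic.

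Since $a<\sigma_r$, the pilot has rank exactly $r$. Let $L_0^+$ be the pseudoinverse of $L_0$. For projections of equal rank,
\[
\|\tilde P-P\|=\|(I-\tilde P)P\|=\|(I-\tilde P)(L_0-\tilde L)L_0^+\|\le a/\sigma_r,
\]
and similarly $\|\tilde Q-Q\|\le a/\sigma_r$. Thus $\|\PTt-\PT\|\le2a/\sigma_r$. As $\|\cD_M\|\le1$,
\[
\|\PTt\cD_M\PTt\|\le\eps p/2+4a/\sigma_r\le\eps p.
\]
Therefore $z_1=(\PTt L_0,S_0,B_0)$ satisfies \eqref{eq:bool} and \eqref{eq:pilot}. Because $L_0\in T$, the bound \eqref{eq:R} again holds for $(L_0,S_0)$. So evaluation at $z_1$ belongs to $\Pi$. Finally, $L_0=L_0L_0^+L_0$ gives
\[
\|L_0-\PTt L_0\|_F=\|(I-\tilde P)(L_0-\tilde L)L_0^+(L_0-\tilde L)(I-\tilde Q)\|_F\le a^2/\sigma_r.
\]
Hence $\|E(z_1)\|_F\le\|E_0\|_F+a^2/\sigma_r$. The claim follows from Lemma~\ref{lem:sos}, Proposition~\ref{prop:center}, the triangle inequality and $\kappa p\le1$.
\end{proof}

\paragraph{Finite precision.}
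For rational input, round $R$ up to an integer. Keep $\pi1=1$, and relax every other scalar constraint on the moments by $\xi\in(0,1)$ and every matrix inequality by $\xi I$. The resulting convex set is bounded. It contains a ball of radius $\xi n^{-O(1)}$ around the point evaluation used above. The ellipsoid method \citep{GLS88} therefore finds a point of this set that is optimal within $\zeta\in(0,1)$, in time polynomial in the input length and $\log\{R/(\xi\zeta)\}$.

The certificates in Lemma~\ref{lem:sos} have $n^{O(1)}$ terms, with coefficients of size $(n/\eps)^{O(1)}$. On the relaxed set, the proof of Lemma~\ref{lem:tensor} thus turns \eqref{eq:neg} into $\Phi_F\le\xi(nR/\eps)^{O(1)}$. Choose $\xi$ so that this is at most $\zeta$, and take $t=\sqrt\zeta$ in \eqref{eq:mix}. Then
\[
(1-\sqrt\zeta)\,\|\hat\pi F-F(z_1)\|_F^2\le\|E(z_1)\|_F^2+\zeta+\sqrt\zeta.
\]
So the bounds of Theorem~\ref{thm:sdp} are attained up to an additive error $2^{-s}$ in time polynomial in $n$, $s$ and the input length.

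\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $L_*=U\Sigma V^\intercal$ and $\Theta=UV^\intercal/\sqrt r$. Then $\|\Theta\|_F=1$ and $\|\Theta\|_\infty\le\nu$. Give the observed entries independent labels $+$, $-$ and $0$, with probabilities $\tau$, $\tau$ and $1-2\tau$. Let $A_+$, $A_-$ and $A_0$ be the corresponding indicator matrices, and put $A_1=A_++A_-$. For $b,t>0$ define
\[
L_\pm=L_*\pm t\Theta,\qquad S_\pm=\mp2b\,A_\mp\circ\Theta,\qquad E_\pm=\pm\{(b-t)A_1-tA_0\}\circ\Theta.
\]
The two signs produce the same data:
\[
A\circ L_\pm+S_\pm+E_\pm=A\circ L_*+b(A_+-A_-)\circ\Theta.
\]
Under the sign $\pm$, the outlier mask is $A_\mp$, which has the distribution required by the model.

Put $q_0=(1-2\tau)p$ and $q_1=2\tau p$. For $k=0,1$, the entries of $A_k$ have mean $q_k$ and nonpositive covariances. So $\|A_k\circ\Theta\|_F^2$ has mean $q_k$ and variance at most $q_k\sum_{i,j}\Theta_{ij}^4\le q_k\nu^2$. By Chebyshev's inequality, the event
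\begin{equation}\label{eq:good}
(1-\eta)q_k\le\|A_k\circ\Theta\|_F^2\le(1+\eta)q_k\qquad(k=0,1)
\end{equation}
fails with probability at most $\nu^2/\{2\eta^2p\tau(1-2\tau)\}\le1/4$. On this event,
\begin{equation}\label{eq:noise}
\|E_\pm\|_F^2\le(1+\eta)p\{2\tau(b-t)^2+(1-2\tau)t^2\}.
\end{equation}
Off this event, we replace $E_\pm$ by zero.

For the first claim, take $b=t=\delta/\sqrt{(1+\eta)p(1-2\tau)}$. The right side of \eqref{eq:noise} is then $\delta^2$, and
\[
\tfrac12\|L_+-L_-\|_F=t\ge\frac{(1-\eta)\delta}{\sqrt{p(1-2\tau)}}.
\]
For the second claim, take $t=2\tau b$ and $b^2=\delta^2/\{2(1+\eta)p\tau(1-2\tau)\}$. The right side of \eqref{eq:noise} is again $\delta^2$, and on \eqref{eq:good},
\[
\tfrac14\|S_+-S_-\|_F^2=b^2\|A_1\circ\Theta\|_F^2\ge\frac{1-\eta}{1+\eta}\cdot\frac{\delta^2}{1-2\tau}\ge\frac{(1-\eta)^2\delta^2}{1-2\tau}.
\]
In both cases $t\le\delta/\sqrt{p(1-2\tau)}$. Hence $L_\pm=U(\Sigma\pm tr^{-1/2}I)V^\intercal$ have the same singular vectors as $L_*$.

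On \eqref{eq:good}, an estimator sees the same data under both signs. Its error is therefore at least half the distance between the two targets for at least one sign. Consequently there is a fixed sign for which this happens with probability at least $3/8>1/3$.
\end{proof}

For $\tau=1/2$, the same construction with $b=t$ has no noise, and $t$ is arbitrary. The restriction $\tau<1/2$ is therefore necessary.

\end{document}
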